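# What Can Be Learned from Weak Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digital experiments with many covariate cells are often modeled as a Gaussian sequence with bounded information per cell. In that model the optimal policy cannot be learned, but its value can. We ask whether the model is faithful to the underlying experiment, and what else it allows one to learn.

First, we compare the Gaussian model with the unit-level experiment. For every estimand and every class of effects, their minimax errors agree up to a change in sample size that vanishes with the effect size. The same holds for minimax welfare regret, including its leading constant. These bounds need no smoothness and are uniform in the number of cells, so they hold where Le Cam equivalence fails.

Second, we characterize learnability. A Lipschitz functional of the effects is learnable at every noise level if and only if it is learnable from the exact effects of an arbitrarily small random fraction of cells. As consequences, the optimal value is learnable at the unconstrained rate under polynomially many budget constraints, and it is learnable under network spillovers exactly when treatments are complements.

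## 1 Introduction

Digital experiments split their users into many covariate cells, and the effect in a cell is rarely larger than its standard error. Koch, Chou, Bibaut and Kallus (2026) model this as $K\to\infty$ Gaussian observations with bounded means. They show that without further structure the optimal policy is out of reach, whereas its value can be estimated at the rate $\log\log K/\log K$.

This leaves two questions. The first is whether the Gaussian model can be trusted in this regime. It is justified by a limit experiment with $K$ fixed (Hirano and Porter, 2009), but the approximation errors of the cells accumulate as $K$ grows. Nonparametric equivalence theorems require smoothness (Brown and Low, 1996; Nussbaum, 1996; Grama and Nussbaum, 1998) and fail without it (Brown and Zhang, 1998). Robustness to non-Gaussian data has therefore been checked for particular procedures (e.g., Chen et al., 2025).

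The second question is why the value is learnable, and whether it remains so when decisions are coupled. Polynomial approximation handles sums over cells and other symmetric functionals (Lepski et al., 1999; Cai and Low, 2011; Han et al., 2018). Budgets, quotas and spillovers destroy that structure.

We answer both questions with one device. We convert every statistic of one experiment into a statistic of another that has the same mean and no larger variance, at all parameter values at once. This is possible even when neither experiment can be simulated from the other. It shows that Gaussian summaries and unit-level data are nearly interchangeable for every $K$ (Theorems 1 and 2). It also shows that weak signals on all cells can replace exact measurements on a few (Theorem 3). Value learning then becomes a noiseless sampling problem, which we solve for budgets and spillovers (Proposition 3 and Theorem 4).

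Several ingredients are borrowed. Our comparison is a frequentist form of the "less noisy" order (Körner and Marton, 1977; Makur and Polyanskiy, 2018), whose tensorization is known (Polyanskiy and Wu, 2017). Theorem 1 exploits the common Fock-space structure of Gaussian and Poisson processes (Last and Penrose, 2017). The closest comparisons across noise models that we know concern low-rank estimation (Lesieur et al., 2015) and low-degree likelihood ratios (Kunisky, 2021). The noiseless problem is the sample-based model of property testing (Goldreich and Ron, 2016).

## 2 Framework and Notation

### 2.1 Tasks, Estimands, and Regret

There are $K$ covariate cells, or *tasks*. Task $k$ has a known weight $p_k>0$, with $\sum_kp_k=1$, and an unknown effect $\tau_k$. The vector $\tau$ lies in a bounded set $\Theta\subset\mathbb R^K$, which is otherwise arbitrary.

A decision rule $\widetilde\pi$ maps data to $[0,1]^K$. Its welfare regret is
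$$\sum_{k=1}^Kp_k|\tau_k|\;\mathbb E\big|\widetilde\pi_k-\mathbf 1\{\tau_k>0\}\big|.$$
We write $R(\mathsf E)$ for the minimax regret in an experiment $\mathsf E$. An *estimand* is any bounded function $T:\Theta\to\mathbb R$. Its minimax error is
$$M(\mathsf E)=\inf_{\widehat T}\,\sup\,\big\{\mathbb E(\widehat T-T(\tau))^2\big\}^{1/2},$$
where the supremum is over all laws in $\mathsf E$.

### 2.2 Observation Models

Fix known numbers $n_k,\sigma_k>0$, and let $t>0$ scale the sample size.

- In the *Gaussian experiment* $\mathsf G_t$ we observe independent $\widehat\tau_k\sim\mathcal N(\tau_k,\sigma_k^2/(tn_k))$.
- In the *unit-level experiment* $\mathsf U_t$, a Poisson$(tn_k)$ number of users arrives in task $k$. We observe the unordered collection of their i.i.d. records $W_{ki}$. Tasks are independent.

We use two alternative assumptions on the records.

**Assumption 1 (Unbiased Score).** There are known functions $\Gamma_k$ with $\mathbb E\,\Gamma_k(W_{ki})=\tau_k$ and $\mathbb E\,\Gamma_k(W_{ki})^2\le\sigma_k^2$. The laws of the records are otherwise unknown.

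**Assumption 2 (Linear Outcome Model).** The law of $W_{ki}$ is $(1+\tau_ks_k)\,dP_k$ for known $P_k$ and $s_k$, where $\int s_k\,dP_k=0$ and $\int s_k^2\,dP_k=\sigma_k^{-2}$. Moreover, $|\tau_ks_k|\le\eta<1$ for all $k$ and all $\tau\in\Theta$.

Inverse propensity weighting provides the score in Assumption 1. Assumption 2 covers a balanced trial with binary outcomes and conversion rates $q\pm\tau_k/2$. There $s_k=(2A-1)(Y-q)/\{2q(1-q)\}$ and $\sigma_k^2=4q(1-q)$.

In the *weak-signal regime*, $n_k=n$ and $|\tau_k|\le H/\sqrt n$. With bounded $s_k$ we then have $\eta=O(n^{-1/2})$, whatever the value of $K$.

### 2.3 Comparing Experiments

**Definition 1 (Domination).** Write $\mathsf E\succeq\mathsf F$ if every bounded statistic $\phi$ of $\mathsf F$ has a counterpart $\psi$ in $\mathsf E$ such that
$$\mathbb E\psi=\mathbb E\phi\qquad\text{and}\qquad\operatorname{Var}\psi\le\operatorname{Var}\phi$$
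whenever the two laws have the same effect vector $\tau\in\Theta$.

**Proposition 1 (Transfer of Risk).** If $\mathsf E\succeq\mathsf F$, then $M(\mathsf E)\le M(\mathsf F)$ for every estimand. Moreover, every decision rule in $\mathsf F$ has a counterpart in $\mathsf E$ with at most twice its regret at every $\tau$.

See Appendix A.1 for the proof.

## 3 The Gaussian Model is Accurate for Every $K$

### 3.1 Estimation

**Theorem 1 (Gaussian and Unit-Level Experiments).** For all $K$, $(n_k)$ and $\Theta$:

(a) Under Assumption 1, $\mathsf U_1\succeq\mathsf G_1$.

(b) Under Assumption 2, $\mathsf G_{1/(1-\eta)}\succeq\mathsf U_1\succeq\mathsf G_{1-\eta}$. Hence, for every estimand,
$$M(\mathsf G_{1/(1-\eta)})\le M(\mathsf U_1)\le M(\mathsf G_{1-\eta}).\tag{1}$$

See Appendix A.2 for the proof. By part (a), every mean squared error bound proved in the Gaussian model is attainable from unit-level data. Only an upper bound on second moments is needed. The conversion is explicit: if $F(\tau)$ is the mean of $\phi$ in $\mathsf G_1$, then
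$$\psi=\Big[\prod_{k,i}\Big(1+\frac{\Gamma_k(W_{ki})}{n_k}\frac{\partial}{\partial\tau_k}\Big)F\Big](0).\tag{2}$$

The Gaussian model is also nearly the best description of that nonparametric problem. Suppose each record is just its score. The laws allowed by Assumption 1 then include the linear model with $W=\pm\sigma_k$ and $s_k=W/\sigma_k^2$. If $\eta=\sup_{k,\tau}|\tau_k|/\sigma_k<1$, the minimax error over all these laws lies between $M(\mathsf G_{1/(1-\eta)})$ and $M(\mathsf G_1)$.

Theorem 1 does not come from simulating the data. In one task, the $j$th moment of the likelihood ratio of $\tau\neq0$ against $0$ is $\exp\{O(j^2)\}$ in $\mathsf G_t$. In $\mathsf U_1$ it is $\exp\{n\int(1+\tau s)^j\,dP-n\}$, which grows doubly exponentially. By Jensen's inequality, no Markov kernel turns $\mathsf G_t$ into $\mathsf U_1$, however large $t$ is.

Random arrivals are needed in part (a). With exactly $n$ binary records per task, the mean of any statistic is a polynomial in $\tau$.

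### 3.2 Policy Learning

Proposition 1 transfers regret up to a factor of two. Under weak signals this factor disappears.

**Theorem 2 (Exact Regret).** For every $\delta>0$ there is $\eta(\delta)>0$, depending on nothing else, with the following property. If Assumption 2 holds with $\eta\le\eta(\delta)$, then
$$R(\mathsf U_{1+\delta})\le(1+\delta)R(\mathsf G_1)\qquad\text{and}\qquad R(\mathsf G_{1+\delta})\le(1+\delta)R(\mathsf U_1).$$

See Appendix A.3 for the proof. The errors are multiplicative, so the result stays informative when regret tends to zero as $K\to\infty$ with $n$ fixed. The class $\Theta$ need not be smooth, convex or symmetric.

Nothing above requires $n_k\ge1$, so we can pass to continuous covariates. Let $Q$ be a known law on a standard Borel space, and let $\Theta$ be any set of measurable functions with $|\tau(x)s|\le\eta$. Here $P$, $s$ and $\sigma$ are as in Assumption 2. In $\mathsf U_t$ we see a Poisson$(tN)$ number of pairs $(X,W)$, with $X\sim Q$ and $W\mid X\sim(1+\tau(X)s)\,dP$. In $\mathsf G_t$ we see the white-noise process with mean $\int_A\tau\,dQ$ and covariance $\sigma^2Q(A\cap A')/(tN)$. Welfare is $\int\tau\pi\,dQ$.

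**Proposition 2 (Continuous Covariates).** Equation (1) and Theorem 2 hold for these experiments.

See Appendix A.4 for the proof. In particular, consider binary regression with success probabilities bounded away from $0$ and $1$. It has the same sample complexity as white noise, up to a constant factor, for every bounded functional on every function class.

## 4 Which Values are Learnable

From now on we work in the weak-signal regime and set $h=\sqrt n\,\tau$. The Gaussian experiment, written $\mathsf G$, becomes
$$Z_k\sim\mathcal N(h_k,\sigma_k^2),\qquad h\in[-H,H]^K,\qquad\underline\sigma\le\sigma_k\le\overline\sigma .$$
We consider estimands that are *Lipschitz*, meaning
$$|T(h)-T(h')|^2\le\sum_kp_k(h_k-h'_k)^2 .$$
This includes the optimal value $\sup_{\pi\in\Pi}\{\sum_kp_kh_k\pi_k+c(\pi)\}$ for every nonempty $\Pi\subseteq[0,1]^K$ and every known bounded $c$. By Theorem 1(a), all upper bounds below also hold for unit-level data with unknown variances and non-Gaussian outcomes.

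### 4.1 Weak Signals are Equivalent to Audits

In the *audit experiment* $\mathsf A_\varepsilon$, each task is selected independently with probability $\varepsilon$. We see which tasks were selected and their exact effects, and nothing else.

**Theorem 3 (Characterization of Learnability).** For every Lipschitz estimand and every integer $m\ge1$,
$$M(\mathsf A_{\overline\varepsilon})\;\le\;M(\mathsf G)\;\le\;M(\mathsf A_{\varepsilon_m})+\frac{4H}{m},$$
where
$$\overline\varepsilon=\min\Big\{1,\frac H{\underline\sigma}\Big\},\qquad\varepsilon_m=\frac1{3m^3}\Big(3+\frac{3\overline\sigma\sqrt m}{H}\Big)^{-2m}.$$
Consequently, for any sequence of Lipschitz estimands with $K\to\infty$, the following are equivalent:

(i) $M(\mathsf G)\to0$ for every fixed noise level $\sigma_k=\sigma$;

(ii) $M(\mathsf A_\varepsilon)\to0$ for every fixed $\varepsilon>0$.

See Appendix A.5 for the proof. The lower bound is the standard comparison with an erasure channel. The substance is the upper bound. No single effect can be estimated accurately, yet any procedure that needs exact effects on a small random subset of tasks can be imitated.

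This explains why the unconstrained value $\sum_kp_kh_k^+$ is learnable. If $\max_kp_k=O(1/K)$, an audit with $\varepsilon=K^{-1/2}$ estimates it to within $O(K^{-1/4})$. Taking $m$ of order $\log K/\log\log K$ gives the rate $\log\log K/\log K$. That rate is minimax (Cai and Low, 2011; Koch et al., 2026), so the order of the term $H/m$ cannot be improved.

### 4.2 Budgets do not Slow Learning

Let $p_k=1/K$. Given $a_1,\dots,a_K,b\in\mathbb R^d$, consider the nonempty policy class and its value
$$\Pi=\Big\{\pi\in[0,1]^K:\frac1K\sum_ka_k\pi_k\le b\Big\},\qquad T(h)=\max_{\pi\in\Pi}\frac1K\sum_kh_k\pi_k .$$

**Proposition 3 (Budget Constraints).** Fix $c\in(0,1)$. If $1\le d\le K^{1-c}$, then
$$M(\mathsf G)\lesssim_{c,H,\overline\sigma}\frac{\log\log K}{\log K}$$
as $K\to\infty$, uniformly over the coefficients of the constraints.

See Appendix A.6 for the proof. The rate is optimal because the constraints may be vacuous.

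### 4.3 When Spillovers Prevent Learning

Let $p_k=1/K$, and fix an interaction $f:\{0,1\}^r\to\mathbb R$ with $r\ge2$. A *network of degree $\Delta$* is a known list of $r$-tuples $e$ of distinct tasks, with known weights $w_e\in[0,1]$. Each task belongs to at most $\Delta$ tuples. The optimal value is
$$T(h)=\frac1K\max_{\pi\in\{0,1\}^K}\Big\{\sum_kh_k\pi_k+\sum_ew_ef(\pi_e)\Big\}.$$
Treatments are *complements* if $f$ is supermodular, that is, $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$ for all $x,y$.

**Theorem 4 (Spillover Dichotomy).**

(a) If $f$ is supermodular, then $M(\mathsf G)\lesssim_{f,\Delta,H,\overline\sigma}(\log\log K)^{-1/2}$ as $K\to\infty$, uniformly over networks of degree $\Delta$.

(b) If $f$ is not supermodular, there is a sequence of networks of degree $96$ with $K\to\infty$ such that $\liminf M(\mathsf G)>0$ whenever $\underline\sigma\ge1000H$.

See Appendix A.7 for the proof. The obstruction in (b) is statistical, since computation is unrestricted. After Theorem 3, both parts follow from ideas in sublinear algorithms. Part (a) uses local simulation of a convex program (Parnas and Ron, 2007; Yoshida, 2011). Part (b) combines the conflict graph of Feige et al. (1996) with the cycle argument of Goldreich and Ron (2002).

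## 5 Conclusion

With weak signals and random arrivals, the Gaussian sequence model gives the right estimation error and the right welfare regret for any number of tasks. What it can learn at every noise level is exactly what a small random audit can learn.

Our conversions can take exponential time, and we do not know whether the rate in Theorem 4(a) is sharp. It also remains open whether Theorem 1 has an analogue for arbitrary metric losses.

### AI Use Statement

This paper, including its proofs, was written by an AI system.

# Supplementary Materials

## A Mathematical Proofs

### A.1 Proof of Proposition 1

Equal means and ordered variances give
$$\mathbb E(\psi-z)^2\le\mathbb E(\phi-z)^2\quad\text{for every }z\in\mathbb R.\tag{3}$$
Clipping to the range of $T$ does not increase the error of an estimator, so bounded estimators suffice. Taking $z=T(\tau)$ proves the first claim.

For the second, let $\psi_k$ be the counterpart of $\widetilde\pi_k$. Treat task $k$ with probability $\chi(\psi_k)$, where $\chi(x)=x^2/\{x^2+(1-x)^2\}$. The denominator is at least $1/2$. Hence, for $z\in\{0,1\}$,
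$$\mathbb E|\chi(\psi_k)-z|\le2\mathbb E(\psi_k-z)^2\le2\mathbb E(\widetilde\pi_k-z)^2\le2\mathbb E|\widetilde\pi_k-z|.$$
Set $z=\mathbf 1\{\tau_k>0\}$, multiply by $p_k|\tau_k|$, and sum over $k$. ∎

### A.2 Proof of Theorem 1

We apply Lemma 1 to two families of statistics. In $\mathsf G_t$, define for $u\in\mathbb R^K$
$$\mathcal G_u=\exp\sum_k\Big(u_k\widehat\tau_k-\frac{u_k^2\sigma_k^2}{2tn_k}\Big).$$
Then
$$\mathbb E\mathcal G_u=e^{\langle u,\tau\rangle},\qquad\mathbb E\mathcal G_u\mathcal G_{u'}=\mathbb E\mathcal G_u\,\mathbb E\mathcal G_{u'}\,\exp\sum_k\frac{\sigma_k^2u_ku'_k}{tn_k}.\tag{4}$$

In $\mathsf U_1$, define for square-integrable $g=(g_1,\dots,g_K)$
$$\mathcal P_g=\prod_{k,i}\Big(1+\frac{g_k(W_{ki})}{n_k}\Big).$$
A Poisson$(n)$ count $C$ satisfies $\mathbb Ex^C=e^{n(x-1)}$. Also, $\mathcal P_g\mathcal P_{g'}$ is the statistic associated with $g_k+g'_k+g_kg'_k/n_k$. Therefore
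$$\mathbb E\mathcal P_g=\exp\sum_k\mathbb Eg_k,\qquad\mathbb E\mathcal P_g\mathcal P_{g'}=\mathbb E\mathcal P_g\,\mathbb E\mathcal P_{g'}\,\exp\sum_k\frac{\mathbb Eg_kg'_k}{n_k}.\tag{5}$$

**Part (a).** Take $\phi_u=\mathcal G_u$ with $t=1$, and $\psi_u=\mathcal P_g$ with $g_k=u_k\Gamma_k$. The means agree. Since $\mathbb E\Gamma_k^2\le\sigma_k^2$, the bilinear form in (5) is dominated by the one in (4).

Let $\nu$ be the centered Gaussian law with twice the covariance of $\mathsf G_1$. Because $\Theta$ is bounded, the laws of $\mathsf G_1$ have uniformly bounded densities with respect to $\nu$. The $\mathcal G_u$ span a dense subspace of $L^2(\nu)$, by uniqueness of Laplace transforms. Lemma 1 applies.

Formula (2) sends $e^{\langle u,\tau\rangle}$ to $\psi_u$ and is linear in $F$. It passes to the limit taken in Lemma 1, since each derivative of $F$ at $0$ is a continuous linear functional of $\phi\in L^2(\nu)$.

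**Part (b).** The score $\Gamma_k=\sigma_k^2s_k$ has mean $\tau_k$. Its second moment is at most $(1+\eta)\sigma_k^2\le\sigma_k^2/(1-\eta)$. Part (a) therefore gives $\mathsf U_1\succeq\mathsf G_{1-\eta}$.

For the other comparison, let $t=1/(1-\eta)$. For bounded $g$, set
$$a(g)=\sum_k\int g_k\,dP_k,\qquad u_k(g)=\int g_ks_k\,dP_k .$$
Take $\phi_g=\mathcal P_g$ and $\psi_g=e^{a(g)}\mathcal G_{u(g)}$. Both have mean $\exp\{a(g)+\langle u(g),\tau\rangle\}$. By Assumption 2 and Cauchy–Schwarz,
$$\mathbb Eg_k^2\ge(1-\eta)\int g_k^2\,dP_k\ge(1-\eta)\,\sigma_k^2\,u_k(g)^2 .$$
So this time the form in (4) is dominated by the one in (5).

Let $\nu$ be the law of the Poisson process with intensity $2n_kP_k$ in task $k$. Each law of $\mathsf U_1$ has $\nu$-density
$$e^{\sum_kn_k}\prod_{k,i}\frac{1+\tau_ks_k(W_{ki})}2\le e^{\sum_kn_k}.$$
The $\mathcal P_g$ include all statistics $\exp\{-\sum_{k,i}v_k(W_{ki})\}$ with bounded $v_k\ge0$. For a Poisson process of finite intensity, these span a dense subspace of $L^2$ (Last and Penrose, 2017, Lemma 18.4). Lemma 1 gives $\mathsf G_t\succeq\mathsf U_1$, and (1) follows from Proposition 1. ∎

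### A.3 Proof of Theorem 2

We approximate regret by a signed combination of quadratic risks. Each of these risks is monotone along a chain that alternates between the two experiments. Some step of the chain must therefore change all of them very little.

**Quadratic risks.** Fix a finitely supported prior on $\Theta$. In a given experiment, let $a_k$ and $b_k$ be the posterior means of $\tau_k^+$ and $\tau_k^-$. The Bayes regret is $\rho=\sum_kp_k\mathbb E\min(a_k,b_k)$. For $\lambda>0$, define
$$\ell_\lambda=\sum_kp_k\inf_\phi\mathbb E\big[\tau_k^+(1-\phi)^2+\lambda\tau_k^-\phi^2\big]=\sum_kp_k\,\mathbb E\frac{\lambda a_kb_k}{a_k+\lambda b_k},$$
with $0/0=0$. Then $0\le\ell_\lambda\le\max(1,\lambda)\rho$. The infimum is attained by a statistic with values in $[0,1]$. By (3), $\ell_\lambda$ cannot increase when we pass to a dominating experiment.

**Approximation.** The functions $x\mapsto\lambda/\{1+(\lambda-1)x\}$ span a dense subspace of $C[0,1]$. Indeed, expanding around $\lambda=1$ shows that a signed measure annihilating them has all moments zero. Given $\gamma\in(0,1)$, choose finitely many $c_j$ and $\lambda_j$ such that
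$$\sup_{x\in[0,1]}\Big|\frac1{\max(x,1-x)}-\sum_j\frac{c_j\lambda_j}{1+(\lambda_j-1)x}\Big|\le\gamma .$$
Substitute $x=b_k/(a_k+b_k)$ and multiply by $a_kb_k/(a_k+b_k)\le\min(a_k,b_k)$. After taking expectations and summing over $k$, the quantity $S=\sum_jc_j\ell_{\lambda_j}$ satisfies
$$|S-\rho|\le\gamma\rho.\tag{6}$$
Put $C_\gamma=\sum_j|c_j|\max(1,\lambda_j)$.

**The chain.** Let $\kappa=1/(1-\eta)$. Let $\mathsf E_0$ be $\mathsf G_1$ or $\mathsf U_1$, and let $\mathsf E_i$ alternate between the two types, with $t=\kappa^i$. Theorem 1(b) gives $\mathsf E_{i+1}\succeq\mathsf E_i$. Write $\rho_i$ and $S_i$ for the quantities above in $\mathsf E_i$.

Each $\ell_{\lambda_j}$ is nonincreasing in $i$, so $\sum_i|S_{i+1}-S_i|\le C_\gamma\rho_0$. For any integer $J\ge1$, some $i\in\{0,2,\dots,2J-2\}$ therefore satisfies $|S_{i+1}-S_i|\le C_\gamma\rho_0/J$. Within either type, more data cannot increase Bayes regret. Hence $\rho_i\le\rho_0$ and $\rho_{2J-1}\le\rho_{i+1}$. By (6),
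$$(1-\gamma)\rho_{2J-1}\le S_{i+1}\le S_i+\frac{C_\gamma\rho_0}J\le\Big(1+\gamma+\frac{C_\gamma}J\Big)\rho_0 .$$

Choose $\gamma$ and then $J$ so that this gives $\rho_{2J-1}\le(1+\delta)\rho_0$. Then choose $\eta(\delta)$ so that $\kappa^{2J-1}\le1+\delta$. None of these choices depends on the prior or the model. Thus the Bayes regret in the other type of experiment at $t=1+\delta$ is at most $(1+\delta)R(\mathsf E_0)$. Take the supremum over priors and apply Lemma 3. ∎

### A.4 Proof of Proposition 2

Fix a finitely supported prior and a loss $c(\tau)(\phi-T(\tau))^2$ with $c\ge0$. Take refining finite partitions that generate the Borel sets, and ignore cells of $Q$-measure zero.

Coarsen both experiments to one such partition. The results are the experiments of Section 2, with $n_k=NQ(\text{cell }k)$ and with $\tau_k$ the average of $\tau$ over cell $k$. Assumption 2 holds. By Theorem 1(b) and (3), the Bayes risks of the coarsened experiments are ordered as in (1).

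As the partitions refine, the posterior probabilities converge to those of the full experiments, by martingale convergence. The Bayes risks converge too, so the ordering holds for the full experiments.

Taking $c=1$ and applying Lemma 3 gives (1). Next take $c=\tau(x)^++\lambda\tau(x)^-$ and $T=\mathbf 1\{\tau(x)>0\}$, and integrate over $x\sim Q$. This gives the monotonicity of $\ell_\lambda$, which is the only use of Theorem 1 in Appendix A.3. That proof now applies with $\sum_kp_k$ replaced by $\int dQ$. ∎

### A.5 Proof of Theorem 3

**Lower bound.** The pointwise minimum of the $\mathcal N(h_k,\sigma_k^2)$ densities over $|h_k|\le H$ has mass $2\Phi(-H/\sigma_k)\ge1-\overline\varepsilon$. Hence
$$\mathcal N(h_k,\sigma_k^2)=(1-\overline\varepsilon)Q_k+\overline\varepsilon\,Q_{k,h_k},$$
where the law $Q_k$ does not depend on $h_k$. Draw from $Q_{k,h_k}$ on audited tasks and from $Q_k$ elsewhere. This simulates $\mathsf G$ from $\mathsf A_{\overline\varepsilon}$. Averaging an estimator over the simulation does not increase its error.

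**Upper bound.** Rescale so that $H=1$, and write $\varepsilon=\varepsilon_m$.

*Step 1: a blurred audit.* Let $q_h$ be the density in Lemma 2. Draw independent $\beta_k\sim q_{h_k}$ and set $\widetilde h_k=\cos\beta_k$. Let $\mathsf B$ be the experiment that reveals each $\beta_k$ independently with probability $\varepsilon$, and shows the symbol $\bot$ otherwise.

Conditionally on $\widetilde h\in[-1,1]^K$, this is an exact audit of $\widetilde h$. By the Lipschitz property and Lemma 2,
$$\mathbb E(T(\widetilde h)-T(h))^2\le12/m^2 .$$
The triangle inequality gives $M(\mathsf B)\le M(\mathsf A_\varepsilon)+4/m$. It remains to show that $\mathsf G\succeq\mathsf B$.

*Step 2: estimating the density without bias.* Consider one task, with $Z=h+\sigma\xi$. Let $\xi'$ be an independent standard normal. Following Stefanski (1989), set
$$\widehat C_j(z)=\mathbb E\,C_j(z+\mathrm i\sigma\xi'),$$
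which is real. All positive powers of $\xi+\mathrm i\xi'$ have mean zero, so $\mathbb E\widehat C_j(Z)=C_j(h)$.

The Chebyshev recurrence gives $|C_j(\zeta)|\le(1+2|\zeta|)^j$ for complex $\zeta$. Also, $\mathbb E|\xi+\mathrm i\xi'|^{2m}=2^mm!\le(2m)^m$. By the inequalities of Jensen and Minkowski, for $j\le m$,
$$\mathbb E\widehat C_j(Z)^2\le(3+3\overline\sigma\sqrt m)^{2m}.$$
Define $\widehat q_z$ by replacing $C_j(h)$ with $\widehat C_j(z)$ in the formula for $q_h$. Use the inner product of the uniform law on $[0,\pi]$. Then $\mathbb E\widehat q_Z=q_h$, and orthogonality of the cosines gives
$$\mathbb E\|\widehat q_Z\|^2\le(2m+1)(3+3\overline\sigma\sqrt m)^{2m}\le\frac1{m^2\varepsilon}.$$

*Step 3: one task.* For a bounded function $\phi$ on $\{\bot\}\cup[0,\pi]$, put $g=\phi-\phi(\bot)$ on $[0,\pi]$ and
$$\mathcal L\phi(z)=\phi(\bot)+\varepsilon\langle g,\widehat q_z\rangle .$$
Then $\mathbb E\mathcal L\phi(Z)=\phi(\bot)+\varepsilon\langle g,q_h\rangle=\mathbb E\phi$. Since $q_h\ge m^{-2}$,
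$$\mathbb E(\mathcal L\phi(Z)-\phi(\bot))^2\le\frac{\varepsilon\|g\|^2}{m^2}\le\varepsilon\langle g^2,q_h\rangle=\mathbb E(\phi-\phi(\bot))^2 .$$
So $\mathcal L$ preserves the mean and does not increase the second moment, for every $h\in[-1,1]$.

*Step 4: all tasks.* Given a bounded statistic of $\mathsf B$, apply $\mathcal L$ to its $K$ arguments one at a time. At each stage the function is bounded in the current argument once the other arguments are fixed. The other arguments are independent of the current one. Conditioning on them, Step 3 shows that the mean is preserved and the second moment does not increase. Hence $\mathsf G\succeq\mathsf B$, and Proposition 1 completes the upper bound.

**Equivalence.** The error $M(\mathsf A_\varepsilon)$ is nonincreasing in $\varepsilon$. To get (ii) from (i), apply the lower bound with $\sigma=H/\varepsilon$. To get (i) from (ii), apply the upper bound, let $K\to\infty$, and then let $m\to\infty$. ∎

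### A.6 Proof of Proposition 3

By linear programming duality,
$$T(h)=\inf_{y\ge0}\Big\{D(y)+\frac1K\sum_kg_k(y)\Big\}.$$
Here $D(y)=\langle b,y\rangle+K^{-1}\sum_k(-\langle a_k,y\rangle)^+$ is known, and
$$g_k(y)=\int_0^{h_k}\mathbf 1\{x>\langle a_k,y\rangle\}\,dx .$$
Let $I_k$ indicate that task $k$ is audited. Define $\widehat T$ by replacing $g_k$ with $I_kg_k/\varepsilon$. With $e_k(x)=\mathbf 1\{0<x<h_k\}-\mathbf 1\{h_k<x<0\}$,
$$|\widehat T-T|\le\int_{-H}^H\sup_y\Big|\frac1K\sum_k\Big(\frac{I_k}\varepsilon-1\Big)e_k(x)\,\mathbf 1\{x>\langle a_k,y\rangle\}\Big|\,dx .$$

For fixed $x$, the indicators take at most $(K+1)^d$ patterns as $y$ varies. By Hoeffding's lemma, each resulting sum is sub-Gaussian with variance proxy $1/(4K\varepsilon^2)$. The sub-Gaussian maximal inequality and Minkowski's inequality give
$$M(\mathsf A_\varepsilon)\lesssim\frac H\varepsilon\sqrt{\frac{d\log K}K}.$$
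For $\varepsilon=K^{-c/4}$, this is $O(HK^{-c/4}\sqrt{\log K})$.

Finally, $\log(1/\varepsilon_m)=(1+o(1))\,m\log m$. The choice $m=\lfloor c\log K/(8\log\log K)\rfloor$ therefore satisfies $\varepsilon_m\ge K^{-c/4}$ for large $K$. Apply Theorem 3. ∎

### A.7 Proof of Theorem 4

**Part (a).** In this part, $C$ denotes constants that depend only on $f$, $\Delta$ and $H$.

For $x\in[0,1]^r$, let $\bar f(x)=\int_0^1f(\mathbf 1\{x>u\})\,du$. This extension is piecewise linear, and it is concave when $f$ is supermodular (Lovász, 1983). Define
$$F_h(x)=\sum_kh_kx_k+\sum_ew_e\bar f(x_e).$$
Each $F_h(x)$ is an average of values at vertices of the cube. Hence $\max_{[0,1]^K}F_h=KT(h)$.

Fix a bounded measurable choice of supergradients of $\bar f$. Run projected supergradient ascent on $F_h$ from $x^0=0$, with step size $m^{-1/2}$. Let $v^j$ be the supergradient at $x^j$, so that $\|v^j\|^2\le CK$. For a maximizer $x^*$,
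$$\|x^{j+1}-x^*\|^2\le\|x^j-x^*\|^2-\frac{2}{\sqrt m}\{F_h(x^*)-F_h(x^j)\}+\frac{CK}m .$$
Summing over $j<m$ shows that $\widetilde T(h)=(Km)^{-1}\sum_{j<m}F_h(x^j)$ is within $C/\sqrt m$ of $T(h)$.

Join two tasks if they share a tuple, and let $B_k$ be the ball of radius $m$ around task $k$. Then $|B_k|\le D:=(r\Delta)^m$. Each update uses only neighboring coordinates. Assigning every tuple to its first task, we can therefore write $\widetilde T=K^{-1}\sum_kG_k$, where $|G_k|\le C$ and $G_k$ depends only on the effects in $B_k$.

The audit estimator
$$\frac1K\sum_kG_k\,\varepsilon^{-|B_k|}\,\mathbf 1\{\text{all of }B_k\text{ is audited}\}$$
is unbiased for $\widetilde T$. Each summand has second moment at most $C\varepsilon^{-D}$ and is independent of all but $D^2$ others. Its variance is thus at most $CD^2\varepsilon^{-D}/K$.

Take $m=\lfloor\log\log K/\{2\log(r\Delta)\}\rfloor$ and $\varepsilon=\varepsilon_m$. Then $D\le\sqrt{\log K}$ and $\varepsilon^{-D}=K^{o(1)}$. Theorem 3 gives
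$$M(\mathsf G)\le C/\sqrt m+K^{-1/2+o(1)}+4H/m .$$

**Part (b).** Supermodularity can be checked on two-dimensional faces of the cube. So some values of $r-2$ arguments reduce $f$ to an affine function of the other two, $\pi$ and $\pi'$, minus $\gamma\pi\pi'$ with $\gamma>0$.

*The network.* For every $g\ge3$ there is a $12$-regular graph with girth at least $g$ on $L\le12^g$ vertices (Erdős and Sachs, 1963). It has $6L$ edges.

For each edge $uv$ and each $(a,b)\in\{\pm1\}^2$, create a main task $(uv,a,b)$. It represents assigning $a$ to $u$ and $b$ to $v$. Two main tasks *conflict* if they assign different signs to a common vertex. Each main task has at most $96$ conflicts. For each conflicting pair, create a tuple of weight $w$ that consists of the pair and $r-2$ new helper tasks. Then $K\asymp L$.

*The effects.* Give each helper the effect $H$ or $-H$, according to whether its argument should be $1$ or $0$. For a small constant $w$, every optimal policy sets the helpers to those values.

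Let $\lambda_i$ be the total linear coefficient that the tuples then contribute to main task $i$. For labels $y\in\{\pm1\}^{6L}$, set
$$h_i=-\lambda_i+w\gamma\,\mathbf 1\{ab=y_{uv}\},\qquad i=(uv,a,b).$$
These effects lie in $[-H,H]$ for small $w$.

Up to a constant that does not depend on $y$, the objective is now $w\gamma$ times the following difference: the number of treated main tasks with $ab=y_{uv}$, minus the number of treated conflicting pairs. Dropping a task that is in conflict never lowers it. Hence
$$KT(h)=\text{const}+w\gamma\max_{x\in\{\pm1\}^L}\#\{uv:x_ux_v=y_{uv}\}.$$

*Two priors.* Under the first prior, $y_{uv}=x_ux_v$ for uniform $x$, and the maximum equals $6L$. Under the second, $y$ is uniform. By Hoeffding's inequality and a union bound, the maximum then exceeds $4.5L$ with probability at most $2^Le^{-3L/4}\to0$. So the two priors separate $T$ by a positive constant, with probability tending to one.

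An audit with $\varepsilon=10^{-3}$ reveals at most the labels of those edges that have an audited main task. Edges have this property independently, each with probability at most $4\varepsilon$. The probability that they contain a cycle is at most
$$\sum_{j\ge g}L(48\varepsilon)^j\le\frac{(576\varepsilon)^g}{1-48\varepsilon},$$
which tends to zero as $g\to\infty$. On a forest, the labels are uniform under both priors. The total variation distance between the two laws of the audit therefore tends to zero, so $\liminf M(\mathsf A_\varepsilon)>0$. The lower bound in Theorem 3 completes the proof. ∎

### A.8 Technical Lemmas

**Lemma 1 (Comparison of Gram Matrices).** Let $(\phi_u)$ be statistics of $\mathsf F$ and $(\psi_u)$ statistics of $\mathsf E$, indexed by a vector space. Suppose that, for every pair of laws with the same effects, $\mathbb E\phi_u=\mathbb E\psi_u=\mu_u$ and
$$\mathbb E\psi_u\psi_{u'}=\mu_u\mu_{u'}e^{A(u,u')},\qquad\mathbb E\phi_u\phi_{u'}=\mu_u\mu_{u'}e^{B(u,u')},$$
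where the symmetric bilinear forms $A$ and $B-A$ are positive semidefinite. Suppose also that all laws of $\mathsf F$ are bounded by $C\nu$ for a probability measure $\nu$, and that the $\phi_u$ span a dense subspace of $L^2(\nu)$. Then $\mathsf E\succeq\mathsf F$.

*Proof.* By the Schur product theorem, the kernel $e^B-e^A=e^A(e^{B-A}-1)$ is positive semidefinite. Hence every finite linear combination satisfies
$$\mathbb E\Big(\sum_ic_i\psi_{u_i}\Big)^2\le\mathbb E\Big(\sum_ic_i\phi_{u_i}\Big)^2,$$
and the two combinations have the same mean.

Given a bounded $\phi$, choose combinations $\phi^{(j)}$ with $\|\phi^{(j)}-\phi\|_{L^2(\nu)}\le2^{-j}$. Let $\psi^{(j)}$ be the corresponding combinations of the $\psi_u$. Under every law of $\mathsf E$,
$$\|\psi^{(j+1)}-\psi^{(j)}\|_{L^2}\le2\sqrt C\,2^{-j}.$$
Thus $\psi^{(j)}$ converges almost surely and in $L^2$ under every such law. Let $\psi$ be the pointwise limit where it exists, and zero elsewhere. This definition does not depend on the law. The comparison of means and second moments passes to the limit. ∎

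**Lemma 2 (Polynomial Blurring).** Let $C_j$ be the Chebyshev polynomials, so that $C_j(\cos\alpha)=\cos j\alpha$. For every $m\ge1$ there are $c_1,\dots,c_m\in[-1,1]$ such that, for each $h\in[-1,1]$,
$$q_h(\beta)=1+2\sum_{j=1}^mc_j\cos(j\beta)\,C_j(h)$$
is a probability density with respect to the uniform law on $[0,\pi]$. Moreover, $q_h\ge m^{-2}$, and $\beta\sim q_h$ satisfies $\mathbb E(\cos\beta-h)^2\le12/m^2$.

*Proof.* We use the Fejér–Korovkin kernel. Let $(v_0,\dots,v_m)$ be the unit vector with $v_j\propto\sin\{(j+1)\pi/(m+2)\}$. It is the top eigenvector of the adjacency matrix of a path, so $\sum_jv_jv_{j+1}=\cos\{\pi/(m+2)\}$.

Let $U$ have the following density with respect to the uniform law on the circle:
$$J(u)=(1-m^{-2})\Big|\sum_jv_je^{\mathrm iju}\Big|^2+m^{-2}=1+2\sum_{j=1}^mc_j\cos ju .$$
Here $c_j=\mathbb E\cos jU\in[-1,1]$. Put $\alpha=\arccos h$ and $\beta=\arccos\cos(\alpha+U)$. The density of $\beta$ is
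$$\tfrac12\{J(\beta-\alpha)+J(\beta+\alpha)\}=q_h(\beta)\ge m^{-2}.$$
Finally,
$$\mathbb E(\cos\beta-h)^2\le\mathbb E|e^{\mathrm iU}-1|^2=2-2(1-m^{-2})\cos\frac\pi{m+2}\le\frac{\pi^2+2}{m^2}\le\frac{12}{m^2}.$$
∎

**Lemma 3 (Minimax Identity).** In the Gaussian experiments, and in the unit-level experiments with a linear outcome model, $R$ and $M^2$ equal the suprema of the corresponding Bayes risks over finitely supported priors.

*Proof.* Each experiment is dominated by its law $P_0$ at $\tau=0$. Decision rules form a weakly compact convex subset of $L^2(P_0\otimes Q)$, where $Q$ is the covariate law. Estimators bounded by $\sup|T|$ form such a subset of $L^2(P_0)$. The Bayes risk is convex and weakly lower semicontinuous in the procedure, and affine in the prior. For such a function, the Kneser–Fan theorem allows the infimum over the compact convex set and the supremum over priors to be exchanged (Sion, 1958, Theorem 4.2). ∎
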